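# Local Growth Rules Need Not Forget: Non-ergodicity and Mixing-free Kernel Estimation for Evolving Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolving networks are often modeled by a local rule: each simplex acquires a new vertex with a probability that depends on its neighborhood. Guarantees for estimating such a rule usually rest on a mixing condition or on a law of large numbers for the neighborhoods. We show that both can fail, although all probabilities stay away from zero and one and all degrees are logarithmic in the size of the network. A rule that compares two adjacent degrees can retain an early random event forever in its local statistics, or prevent them from converging at all. Convergence can also be destroyed by an arbitrarily small perturbation, of fixed radius, of uniform attachment. In contrast, we prove a strong law of large numbers for every rule that cannot see past a large degree. Finally, we show that inference needs no ergodicity. For every local rule, the studentized kernel estimator is asymptotically normal, with a Wasserstein bound that is exponentially small in time.

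## 1. Introduction

Many networks grow by enlarging existing groups: two co-authors recruit a third, or a protein complex binds one more protein. Kaul and Imaizumi (2021) describe such an event as the extension of a $d$-simplex to a $(d+1)$-simplex. In their model its probability is an unknown function $g$ of the neighborhood of the simplex, and they estimate $g$ by a kernel average over past snapshots. They derive consistency and asymptotic normality by assuming that the evolution is $\alpha$-mixing, and by arguing that the frequency of each feature settles to a limit.

On a fixed finite vertex set, an insertion-only process changes only finitely often. Long-time asymptotics are therefore informative only if vertices keep arriving. Mixing and convergence then become claims about the rule, which raises two questions. *Does a noisy local rule force the local statistics of a growing complex to forget the past and converge? If not, can the rule still be estimated with valid confidence intervals?*

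The first question suggests a positive answer. A typical simplex is separated from the origin by more and more generations, and each generation adds fresh noise. The answer is indeed positive when $g$ depends only on the degree of the simplex. We show that it is negative as soon as $g$ may consult one more degree. The answer to the second question is nevertheless positive.

**Our Approach:** We separate two time scales. Over long times, degrees act as unbounded counters that carry a signal from the origin to the whole complex. Over the last fraction of the observation period, an event can influence only a negligible part of the complex. Exponential growth places almost all of the data in that last period.

This gives the following results.

- An explicit rule of radius two has two macroscopic phases, and a single simplex selects between them. Its local statistics can be non-mixing, and they can fail to converge even in expectation (Theorem 1).
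- Convergence can fail for rules of radius seven that are uniformly as close to a constant as we like (Theorem 2).
- Every rule that saturates at large degrees satisfies a strong law of large numbers, however strong its interactions are (Theorem 3).
- For every local rule, the estimator is consistent and asymptotically normal after studentization (Theorem 4).

### 1.1. Related Studies

**Limits of growing networks:** When attachment depends on degree alone, different sites reproduce independently. The local statistics then converge by the theory of general branching processes (Nerman, 1981; Rudas, Tóth and Valkó, 2007). Limit theorems are also known for simplicial complexes with fixed random weights (Fountoulakis et al., 2022), for uniform recursive complexes (Krapivsky and Lucas, 2026), and for self-reinforced trees (Bhamidi et al., 2026). In our setting, neighboring sites keep changing one another's probabilities.

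Random limits are known to arise when weights are unbounded and one vertex dominates (Oliveira and Spencer, 2005). They also arise when a newcomer samples several distant vertices (Antunović, Mossel and Rácz, 2016). Neither mechanism is present in our examples. We know of no earlier failure of the law of large numbers for growing trees whose local weights are bounded above and below.

**Memory under noise:** Our first question is an analogue of the positive rates problem for cellular automata, which Gács (2001) answered with a hierarchical construction. Theorem 1 draws instead on boundary-induced phase transitions (Krug, 1991) and on the last-passage description of queues in series (Glynn and Whitt, 1991). Theorem 2 uses majority restoration in the manner of von Neumann (1956).

**Estimating growth rules:** The estimator and its analysis under mixing are due to Sarkar, Chakrabarti and Jordan (2014) for links, and to Kaul and Imaizumi (2021) for simplices. Gao et al. (2017) estimate degree-based rules through branching processes. In adaptive sampling, normality is known to follow from stability of the sample size (Anscombe, 1952; Lai and Wei, 1982; Melfi and Page, 2000). We prove that locality and growth always provide a conditional form of this stability.

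## 2. Preliminary: Growing Simplicial Complex

Fix $d\ge0$ and put $q=d+1$.

**Definition 1 (Sites and births).** The complex $\mathcal G_0$ is one $d$-simplex with ordered vertices, called the *root*. The $d$-simplices of $\mathcal G_t$ are its *sites*, and $N_t$ is their number. A *birth* at a site $\sigma$ adds a new vertex $\tilde v$ and the *cell* $[\sigma,\tilde v]$ with all its faces. The $q$ new sites form a *batch* of *children* of $\sigma$. Each child is labeled by the position of the vertex of $\sigma$ that it omits.

A site gives at most one birth per step. We write $c_t(\sigma)$ for its number of births up to time $t$, and $\pi(\sigma)$ for its parent. Its *depth* is its number of proper ancestors.

Two sites are *adjacent* if they lie in a common cell, and distances refer to this adjacency. For $d=0$, the complex is a tree with its usual distance.

**Definition 2 (View).** The *$k$-view* of $\sigma$ is the isomorphism class of the set of sites within distance $k$ of $\sigma$. It records $\sigma$, the parent relation, the labels, and the relative order of the birth times.

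A shortest path goes up through ancestors, makes at most one step inside a batch, and then goes down. Hence a $k$-view lies in the subtree of the $k$-th ancestor, when that ancestor exists. Birth times increase strictly along a line of descent. For $1\le r\le t$, a ball of radius $r$ in $\mathcal G_t$ therefore has at most

$$
(r+1)\sum_{j\le r}q^j\binom tj\le (r+1)\Big(\frac{eqt}{r}\Big)^r \tag{1}
$$

sites.

## 3. Predicting Simplices under a Local Rule

### 3.1. Prediction Model

A *local rule of radius $k$* is a function $g$ from $k$-views to $[a,1-a]$, for some $a>0$. Given the history $\mathcal H_t$, each site gives birth at time $t+1$ independently, with probability $g$ evaluated at its current view. This is the Bernoulli model of Kaul and Imaizumi (2021), with a new vertex in the role of $\tilde v$.

Let $x_t$ be the fraction of sites that give birth at time $t+1$. Then $N_{t+1}=(1+qx_t)N_t$ and $\mathbb E[x_t\mid\mathcal H_t]\ge a$. Since $1/(1+qx)\le1-x/2$ on $[0,1]$,

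$$
\mathbb E[N_{t+1}\mid\mathcal H_t]\ge(1+a)N_t,\qquad \mathbb E[1/N_t]\le(1-a/2)^t. \tag{2}
$$

Thus $N_t$ grows exponentially almost surely. By (1), every $k$-view has size polylogarithmic in $N_t$.

For a bounded function $\psi$ of views of some fixed radius, the *local statistic* $\psi_t$ is its average over the sites of $\mathcal G_t$. We write $\bar\psi_T=T^{-1}\sum_{t<T}\psi_t$. A rule is *ergodic* if every local statistic converges in probability to a constant.

### 3.2. Features and Kernel Estimator

Let the feature $F_t(\sigma)$ be a function of the $k$-view, and suppose that $g$ depends only on this feature. A value $F$ is *generic* if, in some finite history, it is taken by a site of depth greater than $k$. This excludes only values that are confined to the vicinity of the root.

Fix a window length $1\le p\le T$, which may depend on $T$. Let $D$ count the pairs $(\sigma,t)$ with $T-p\le t<T$ and $F_t(\sigma)=F$. Let $H$ count those pairs that are followed by a birth at $\sigma$. Define $D'$ and $H'$ in the same way for a chosen neighborhood of $F$. The kernel estimator with bandwidth $\beta\ge0$ and its unsmoothed version are

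$$
\tilde g_T(F)=\frac{H+\beta H'}{D+\beta D'},\qquad \hat g_T(F)=\frac HD .
$$

Ratios with zero denominator are set to zero.

## 4. Theoretical Properties

All proofs are given in the appendices.

### 4.1. Non-ergodicity

**Definition 3 (Catch-up rule).** A non-root site $\sigma$ is *active* if $c_t(\sigma)+2\le c_t(\pi(\sigma))$. The root is active if a *switch*, which is a function of its $2$-view, is on. Active sites give birth with probability $1/2$, and all other sites with probability $\varepsilon$.

In words, a site is more attractive while it lags behind its parent. The rule has radius two.

A *side leaf* is a childless site whose parent has had at least two births. For $d=0$, apart from a bounded number of vertices, the side leaves are the leaves adjacent to a vertex of degree at least three.

**Theorem 1 (One site selects the phase).** *Let $d\ge0$ and $0<\varepsilon\le(1500q^2)^{-2}$. Let $\psi_t$ be the fraction of side leaves under the catch-up rule. Almost surely,*

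$$
\liminf_T\bar\psi_T\ge\frac1{50q}\ \text{ if the switch is eventually on},\qquad
\limsup_T\bar\psi_T\le\frac1{100q}\ \text{ if it is eventually off}.
$$

*Moreover:*

*(a) For some switch, $(\psi_t)$ has a nontrivial tail $\sigma$-field. In particular, it is not $\alpha$-mixing.*

*(b) For some switch, $\mathbb E\psi_t$ does not converge, even in the Cesàro sense.*

For $d=0$, the trees in (b) have no local weak limit, deterministic or random. Conditioning on the eventual phase cannot restore convergence there.

The phenomenon also occurs in the customary sequential model.

**Proposition 1 (Sequential attachment).** *Let $\varepsilon$ be as above. Suppose that each step has exactly one birth, at a site chosen with weight $1$ if active and $\varepsilon$ otherwise. For some switch, the fraction of active sites has a nontrivial tail $\sigma$-field. For another switch, it does not converge in distribution.*

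The catch-up rule uses a large contrast between its two probabilities. One might expect a small contrast to imply ergodicity, as it does for particle systems on graphs of bounded degree. It does not.

**Theorem 2 (No perturbative regime).** *Let $d=0$. For every $\varepsilon>0$, there are a rule of radius seven with values in $[\frac12-\varepsilon,\frac12+\varepsilon]$ and a local statistic whose expectation does not converge.*

### 4.2. Ergodicity

Both examples read arbitrarily large counts. The next theorem shows that some such ability is necessary.

**Definition 4 (Saturating rule).** Fix $M\ge1$, and call $\sigma$ a *hub* if $c_t(\sigma)\ge M$. A *piece* is a connected component of non-hub sites. Its *type* records its sites and the adjacent hubs, with parent relation, labels and birth order, but nothing beyond those hubs. A rule is *saturating* if all hubs have the same probability, and the probability of any other site is determined by the type of its piece and its position there.

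**Theorem 3 (Law of large numbers).** *For every $d\ge0$ and every saturating rule with values in $[a,1-a]$, each local statistic converges almost surely to a constant.*

**Remark 1 (Face vectors).** Kaul and Imaizumi (2021) use the face vector of the sub-complex spanned by the $k$-ball of $\sigma$ in the $1$-skeleton, where $k\ge1$. Let $\mathcal C$ be the set of cells that contain a vertex of the $(k-1)$-ball. These cells are connected through shared sites, and the rest of the complex can be built from them by coning off sites with new vertices. So $\mathcal C$ makes up exactly that sub-complex, whose face vector is a function of $|\mathcal C|$.

An exploration of $\mathcal C$ from $\sigma$ either stays in one piece or must pass through a hub, in which case $|\mathcal C|\ge M$. It can also be stopped after $M$ cells. Hence any rule that is constant on all but finitely many face vectors is both saturating and local.

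### 4.3. Consistency and Asymptotic Normality

By Theorem 1, the sample size $D$ need not be asymptotic to any fixed multiple of $N_T$. It is, however, essentially decided before most of the sample is drawn.

**Proposition 2 (Short-range predictability).** *There are $\kappa\in(0,1/2)$ and $C,c>0$, depending only on $d,k,a$, with the following property. Let $t_0=T-\lfloor\kappa T\rfloor$. Let $D_1$ count the pairs $(\sigma,t)$ whose time lies in a given subset of $[t_0,T)$ and whose $k$-view lies in a given set. Then*

$$
\mathbb E\left[\frac{(D_1-\mathbb E[D_1\mid\mathcal H_{t_0}])^2}{N_{t_0}^2}\right]\le Ce^{-cT}.
$$

Let $d_w$ denote the $1$-Wasserstein distance.

**Theorem 4 (Inference without mixing).** *For every local rule and every generic $F$, we have $\hat g_T(F)\to g(F)$ almost surely, and*

$$
d_w\left(\frac{\sqrt D\,(\hat g_T(F)-g(F))}{\sqrt{g(F)(1-g(F))}},\ \mathcal N(0,1)\right)\le Ce^{-cT}.
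$$

*The constants depend on $d,k,a$ and the set of views with feature $F$, but not otherwise on $g$ or on $p$. If $\beta D'/\sqrt D\to0$ in probability, then also*

$$
\frac{\sqrt D\,(\tilde g_T(F)-g(F))}{\sqrt{\tilde g_T(F)(1-\tilde g_T(F))}}\ \xrightarrow{\ d\ }\ \mathcal N(0,1).
$$

The usual binomial confidence interval is therefore asymptotically valid even for the rules of Theorems 1 and 2.

## 5. Conclusion

Locality and noise do not make a growing complex ergodic, and neither does weak interaction. Saturation at large degrees does. Estimation of the rule requires no ergodicity, provided that the error is scaled by the observed sample size.

Two cases remain open. Our counterexamples use the parent relation and the root, and we do not know whether a rule on trees that reads only one face vector is always ergodic. For $d\ge1$, balls in the $1$-skeleton can be much larger than views. Our theorems cover rules on those balls when they saturate as in Remark 1, but not in general.

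## Appendix A. Proof for Non-ergodicity

A *potential site* is a sequence of strictly increasing birth times with labels. There are $q^\ell\binom T\ell$ potential sites of depth $\ell$ by time $T$. We can construct the process from independent uniform variables $U(\sigma,t)$ indexed by potential sites and times. An existing site $\sigma$ gives birth at time $t$ exactly when $U(\sigma,t)$ is at most its current probability.

For $S\subset\{0,1,\dots\}$, the *$S$-switch* is on when $c_t(\mathrm{root})\in S$.

**Lemma 1 (Alternation).** *Suppose that $u_t(S)\in\mathbb R$ depends only on $S\cap[0,t]$. Suppose that $\limsup_t u_t(S)\le u_-$ for all finite $S$, and $\liminf_t u_t(S)\ge u_+>u_-$ for all cofinite $S$. Then $u_t(S)$ fails to converge for some $S$.*

*Proof.* Suppose that $S$ has been fixed on $[0,t_j]$. If $j$ is even, exclude all further integers until a time $t_{j+1}>t_j$ with $u_{t_{j+1}}\le u_-+1/j$. If $j$ is odd, include all further integers until a time $t_{j+1}>t_j$ with $u_{t_{j+1}}\ge u_+-1/j$. These times exist by assumption, and later choices do not change earlier values. ∎

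### A.1. The catch-up rule

**Lemma 2 (Slow phase).** *If the switch is eventually off, then $\limsup_T T^{-1}\log N_T\le5q\sqrt\varepsilon$ almost surely.*

*Proof.* Call $(\sigma,t)$ *lucky* if $U(\sigma,t)\le\varepsilon$. Any other birth requires an active site. Let $E_R$ be the event that the root has at most $R$ unlucky births in total. If the switch is eventually off, some $E_R$ occurs.

For a non-root site $\sigma$, the inequality $c_u(\sigma)\le c_u(\pi(\sigma))-1$ holds when $\sigma$ is created, and at the time of each of its unlucky births. Taking the last such time $u\le t$ gives

$$
c_t(\sigma)\le c_u(\pi(\sigma))-1+\#\{s\in(u,t]:(\sigma,s)\text{ is lucky}\}. \tag{3}
$$

Let $\sigma_0,\dots,\sigma_\ell$ be the line from the root to a site that exists at time $T$. Start from $c_T(\sigma_\ell)\ge0$ and apply (3) $\ell$ times. On $E_R$, we obtain at least $\ell-R$ lucky pairs $(\sigma_i,s)$, with strictly increasing $s$ and nondecreasing $i$.

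For $\ell\ge R$, there are $\binom T{\ell-R}$ choices for these times and at most $4^\ell$ choices for the indices. The expected number of sites of depth $\ell$ on $E_R$ is therefore at most

$$
q^\ell\binom T\ell\,4^\ell\binom T{\ell-R}\varepsilon^{\ell-R}
\le\varepsilon^{-R/2}(1+\sqrt\varepsilon)^T\binom T\ell(4q\sqrt\varepsilon)^\ell .
$$

For $\ell<R$, the right side exceeds the number of potential sites, so it remains a valid bound. Summing over $\ell$ gives

$$
\mathbb E[N_T\mathbf 1_{E_R}]\le\varepsilon^{-R/2}e^{5q\sqrt\varepsilon\,T}.
$$

Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

**Lemma 3 (Fast phase).** *If the switch is eventually on, then $\liminf_T T^{-1}\log N_T\ge1/16$ almost surely.*

*Proof.* We use a different construction of the same process. Index the sites by the ranks and labels of the batches along their lines. Give each pair $(\sigma,m)$ its own sequence of fair coins, to be used while $\sigma$ is active and waiting for its $m$-th birth. The positions $G(\sigma,m)$ of the first successes are independent geometric variables with $\mathbb E(3/2)^G=3$.

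Let $\tau(\sigma,m)$ be the time of the $m$-th birth at $\sigma$, and let $\tau(\sigma,0)$ be the time at which $\sigma$ is created. Suppose that the switch is on from time $t_*$ onwards. Then

$$
\tau(\sigma,m)\le\max\{\tau(\sigma,m-1),\ \tau(\pi(\sigma),m+1)\}+G(\sigma,m)
$$

for non-root $\sigma$, and $\tau(\mathrm{root},m)\le t_*+\sum_{j\le m}G(\mathrm{root},j)$.

Form a binary subtree by keeping one child from each of the first two batches of each site. In this subtree $\tau(\sigma,0)\le\tau(\pi(\sigma),2)$, so for $m=1$ the maximum is attained by its second term.

Take $\sigma$ of depth $\ell$ in this subtree, and write $(i,m)$ for the $m$-th birth at its ancestor of depth $i$. Iterating the recursion bounds $\tau(\sigma,1)-t_*$ by the sum of the $G$'s along some path from $(\ell,1)$ to $(0,1)$. The steps of the path are $(i,m)\to(i,m-1)$ and $(i,m)\to(i-1,m+1)$. Each step lowers $2i+m$ by one. So a path has $2\ell+1$ distinct terms, and there are at most $4^\ell$ paths.

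The probability that some such sum exceeds $11\ell$, for one of the $2^\ell$ sites, is at most

$$
8^\ell\,3^{2\ell+1}(2/3)^{11\ell}.
$$

This is summable because $(3/2)^{11}>72$. Hence $N_{t_*+11\ell}\ge2^\ell$ for all large $\ell$. Finally, $(\log2)/11>1/16$. ∎

*Proof of Theorem 1.* Let $\varphi_t$ be the fraction of active sites. Then

$$
\varphi_t/2\le\mathbb E[x_t\mid\mathcal H_t]\le\varepsilon+\varphi_t/2,\qquad
x_t\log2\le\log(N_{t+1}/N_t)\le qx_t .
$$

We apply the strong law for bounded martingale differences. If the switch is eventually off, Lemma 2 gives $\limsup\bar\varphi_T\le15q\sqrt\varepsilon\le1/(100q)$. If it is eventually on, Lemma 3 gives $\liminf\bar\varphi_T\ge1/(8q)-2\varepsilon\ge1/(10q)$.

Every side leaf is active, so $\psi_t\le\varphi_t$. Once the root has a child, every other active site has already had a birth, and its next birth creates $q$ side leaves. Since $N_{t+1}\le(1+q)N_t$,

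$$
\mathbb E[\psi_{t+1}\mid\mathcal H_t]\ge(\varphi_t-\psi_t)/4 .
$$

The same strong law gives $\bar\psi_T\ge\bar\varphi_T/5-o(1)$. This proves the two bounds.

For (a), let the switch be on if the root has a second batch and that batch is strictly older than every grandchild of the root. The switch is constant from the second birth at the root onwards, and both outcomes have positive probability. By the two bounds, the outcome agrees almost surely with a tail event of $(\psi_t)$. Under $\alpha$-mixing, a tail event would be independent of every initial segment, and hence trivial.

For (b), note that $c_t(\mathrm{root})\to\infty$. The $S$-switch is thus eventually off for finite $S$, and eventually on for cofinite $S$. By Fatou's lemma, Lemma 1 applies to $u_T=\mathbb E\bar\psi_T$. ∎

*Proof of Proposition 1.* The sequential model is the jump chain of the following process. Each site has a Poisson clock of rate one, and each ring is lucky with probability $\varepsilon$. A ring causes a birth if it is lucky or if the site is active.

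Inequality (3) still holds. On $E_R$, a line of depth $\ell$ therefore carries an ordered sequence of $j=(\ell-R)^+$ lucky rings. We count such configurations in the larger tree in which every ring causes a birth. Suppose that $j-i$ of the lucky rings are among the $\ell$ rings that create the line. By the Mecke formula for Poisson processes, the expected number of these configurations by time $t$ is at most

$$
\frac{(qt)^\ell}{\ell!}\binom{\ell}{j-i}\,4^\ell\,\frac{t^i}{i!}\,\varepsilon^{j}.
$$

Since $\sum_{i\le\ell}t^i/i!\le\varepsilon^{-\ell/2}e^{\sqrt\varepsilon t}$, summation gives $\mathbb E[N_t\mathbf 1_{E_R}]\le\varepsilon^{-R}e^{9q\sqrt\varepsilon t}$.

In the proof of Lemma 3, the variables $G$ become standard exponentials. The failure probability at time $t_*+8\ell$ is at most $8^\ell2^{2\ell+1}e^{-4\ell}$, which is summable. The growth exponent in the fast phase is thus at least $(\log 2)/8>1/12$.

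Let $\tau_n$ be the time of the $n$-th birth, and let $w_n=\varepsilon+(1-\varepsilon)\varphi_n$ be the mean weight after it. The martingale $\tau_n-\sum_{i<n}1/((1+qi)w_i)$ is bounded in $L^2$. Hence

$$
A_n:=\frac1{\log n}\sum_{i=1}^n\frac1{iw_i}=\frac{q\tau_n}{\log n}+o(1)\quad\text{almost surely}.
$$

In the slow phase $\liminf A_n\ge1/(9\sqrt\varepsilon)$. In the fast phase $\limsup A_n\le12q$, which is smaller. The variables $A_n$ are uniformly bounded, so the arguments for (a) and (b) apply with $A_n$ in place of $\bar\psi_T$. ∎

### A.2. Proof of Theorem 2

We may assume that $\varepsilon\le1/100$. Let $L$ be a large integer, and let $\Gamma_t(v)$ be the set of grandchildren of a vertex $v$.

Call $v$ *lit* at time $t$ if $|\Gamma_t(v)|\ge L$ and at least a fraction $\frac12+\frac\varepsilon2$ of its grandchildren have odd $c_t$. The *input* of $v$ is on if its grandparent is lit. A vertex of depth at most one takes the $S$-switch as its input.

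The rule is as follows. If $u$ has a grandparent whose input is on, its probability is $\frac12+\varepsilon$ when $c_t(u)$ is even, and $\frac12-\varepsilon$ when $c_t(u)$ is odd. In all other cases its probability is $\frac12$. The rule looks four generations up and then three down, so it has radius seven.

Given $\mathcal H_{t-1}$, the parities of $c_t(u)$ for $u\in\Gamma_{t-1}(v)$ are independent. Each is odd with probability $\frac12+\varepsilon$ if the input of $v$ is on, and with probability $\frac12$ otherwise.

Say that $v$ *errs* at time $t$ if its state at time $t$ differs from its input at time $t-1$. Let $n=|\Gamma_{t-1}(v)|$, and let $y$ be the age of $v$ at time $t$. There are at most $y$ newborn grandchildren, and all are even. Hoeffding's inequality bounds the conditional probability of an error by

$$
\begin{cases}
e^{-\varepsilon^2\max(n,L)/2}&\text{if the input is off},\\
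e^{-\varepsilon^2n/8}&\text{if the input is on and }n\ge\max(L,4y/\varepsilon).
\end{cases}\tag{4}
$$

Errors are thus rare unless a vertex has few grandchildren. The next lemma shows that such vertices have few descendants to mislead.

**Lemma 4.** *There are absolute constants $\eta,C>0$ with the following property. Let $w$ be born at time $b$, and let $0\le j\le y$. Let $X$ count the descendants exactly $2j$ generations below $w$ at time $b+y+j$. Then $X\le4^y$, and*

$$
\mathbb E\big[X\,\mathbf 1\{|\Gamma_{b+y-1}(w)|<\eta y^2\}\ \big|\ \mathcal H_b\big]\le C(0.92)^y .
$$

*Proof.* A subtree at most doubles in each step, so $X\le2^{y+j}\le4^y$.

Let $B$ be the event that fewer than $\eta'y$ of the first $\lfloor0.9y\rfloor$ variables $U(w,t)$, $t>b$, are at most $0.49$. Since $0.51^{0.9}<0.55$, we have $\Pr(B)\le C(0.55)^y$ for a small absolute constant $\eta'$.

Outside $B$, those variables identify at least $\eta'y$ children of $w$. Each child has at least $0.1y-1$ further trials by time $b+y-1$, and a trial succeeds whenever its uniform variable is at most $0.49$. Put $\eta=\eta'/100$. Then $w$ has fewer than $\eta y^2$ grandchildren with probability at most $Ce^{-cy^2}$. This case contributes at most $C4^ye^{-cy^2}$.

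On $B$, we bound $X$ by the number $X^*$ of potential lines below $w$ in which every birth after the first has uniform variable at most $0.51$. The variable $X^*$ is independent of $B$, and

$$
\mathbb EX^*\le2\binom{y+j}{2j}(0.51)^{2j}\le\frac{2(1+0.51\cdot1.3)^{y+j}}{1.3^{2j}}\le2(1.663)^y .
$$

Finally, $1.663\cdot0.55<0.92$. ∎

Suppose that $S$ is finite or cofinite. With probability tending to one, the switch is constant from time $T/2-1$ onwards. Consider a vertex $v$ whose state at time $T$ differs from this constant value, and trace its inputs backwards. Its depth is at most $T$, so the trace reaches the switch no earlier than time $T/2-1$. Hence, for some $j\ge0$, the $2j$-th ancestor $w$ of $v$ errs at time $T-j$. The age $y$ of $w$ at that time is at least $j$ plus the age of $v$ at time $T$.

For fixed $(y,j)$, the vertex $w$ is born at time $b=T-j-y$, so there are at most $N_b$ candidates. An error at $w$ accounts for at most $X$ vertices $v$. Let $\psi_T$ be the fraction of lit vertices.

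*Finite $S$.* Every lit vertex traces back to an error with input off. We condition on $\mathcal H_b$ and use $N_b\le N_T$, (4) and Lemma 4. This gives

$$
\limsup_T\mathbb E\psi_T\le\sum_{y\le L^{2/3}}(y+1)4^ye^{-\varepsilon^2L/2}
+\sum_{y>L^{2/3}}(y+1)\Big(C(0.92)^y+4^ye^{-\varepsilon^2\eta y^2/2}\Big).
$$

For large $L$, the right side is at most $e^{-cL^{2/3}}$.

*Cofinite $S$.* Let $A=\lceil\sqrt{L/\eta}\,\rceil$, and consider the $N_{T-A}$ vertices of age at least $A$. Each unlit one traces back to an error with input on, with $y\ge A$ and $N_b\le N_{T-A}$. For large $L$ and $y\ge A$, we have $\eta y^2\ge\max(L,4y/\varepsilon)$. The expected unlit fraction among these vertices is therefore at most

$$
o(1)+\sum_{y\ge A}(y+1)\Big(C(0.92)^y+4^ye^{-\varepsilon^2\eta y^2/8}\Big).
$$

The sum is below $1/2$ for large $L$. Since $N_T\le2^AN_{T-A}$, we obtain $\liminf_T\mathbb E\psi_T\ge2^{-A-1}$.

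Neither bound depends on $S$. As $A=O(\sqrt L)$, the second exceeds the first for large $L$. Lemma 1 completes the proof. ∎

## Appendix B. Proof for Ergodicity

Call a batch *fresh* if its parent was already a hub before the birth. The subtree of a fresh batch meets the rest of the complex only at a hub. Hence the subtrees of the fresh batches born at a given time evolve independently, with a common law.

The *core* of a fresh batch consists of the batch and its descendants through births that are not fresh. Let $K(s)$ be the size of the core $s$ steps after its creation. Let $\xi(s)$ be the number of fresh batches that its hubs produce at that step, and put $m(s)=\mathbb E\xi(s)$.

The cores are the individuals of a branching process, but each core may itself grow exponentially. The main step is to show that a core grows strictly more slowly than the whole.

**Lemma 5 (Growth gap).** *There are $1<\theta<\lambda$ and $\nu\in(1,2]$ such that $\sum_s\lambda^{-s}m(s)=1$ and $\|K(s)\|_\nu\le C\theta^s$.*

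*Proof.* Suppress all fresh births. The pieces then evolve independently, growing and splitting as a branching process with countably many types. Let $Q$ be its mean operator. We restrict it to the types that can be reached from the type $x_0$ of a fresh batch.

*Step 1: a drift inequality.* For a non-hub site $\sigma$, let $\sigma_1=\sigma,\sigma_2,\dots,\sigma_h$ be its maximal line of consecutive non-hub ancestors. Put

$$
w(\sigma)=\prod_{i=1}^h2^{M-c(\sigma_i)},\qquad V(x)=\sum_{\sigma\in x}w(\sigma).
$$

In one step, each factor is halved independently with probability at least $a$. If a site of the line becomes a hub, the line is cut, which only removes factors that are at least one. So the expected total weight of $\sigma$ and its new children is at most

$$
(1+q2^M)(1-a/2)^h\,w(\sigma).
$$

This is at most $w(\sigma)/2$ when $h$ is at least a constant $h_0$.

The sites of a piece with $h=1$ lie in a single batch, and a non-hub site has fewer than $M$ batches. Hence the sites with $h<h_0$ are bounded in number and in weight. We conclude that

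$$
QV\le V/2+C_0. \tag{5}
$$

Since $V(x)\ge|x|$, the set $\mathcal K=\{V\le2C_0\}$ is finite. Outside $\mathcal K$ we have $QV\le V$.

*Step 2: divergence at the critical point.* Put $\hat K(z)=\sum_sz^{-s}\mathbb EK(s)$ and $\gamma=\inf\{z>1:\hat K(z)<\infty\}$. We claim that $\hat K(\gamma)=\infty$. This is clear if $\gamma=1$.

The number of pieces is at most $K(s)$, and only non-hub sites enlarge the core. Thus

$$
Q^s\mathbf 1(x_0)\le\mathbb EK(s)\le q+q\sum_{u<s}Q^uV(x_0).
$$

Together with (5), this shows that for $z>1$, the series $\hat K(z)$ converges if and only if $\sum_sz^{-s}Q^sV(x_0)$ does.

Suppose that $\gamma>1$ and $\hat K(\gamma)<\infty$. Then $J=\sum_s\gamma^{-s}Q^sV$ is finite at $x_0$, and hence at every reachable type. Choose $C_1\ge\gamma/(\gamma-1)$ such that $J\le C_1V$ on $\mathcal K$. By induction, the partial sums $J_n$ are at most $C_1V$ everywhere, because outside $\mathcal K$

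$$
J_{n+1}=V+\gamma^{-1}QJ_n\le(1+C_1/\gamma)V\le C_1V .
$$

So $V\le J\le C_1V$, and

$$
QJ=\gamma(J-V)\le\gamma(1-1/C_1)J .
$$

Then $\sum_sz^{-s}Q^sV(x_0)$ converges for some $z\in(1,\gamma)$. This contradicts the definition of $\gamma$.

*Step 3: the growth rate.* Any site gives birth in each of the next $M+1$ steps with probability at least $a^{M+1}$, and the last of these births is fresh. Therefore

$$
m(s+1)\le\mathbb EK(s),\qquad m(s+M+1)\ge a^{M+1}\mathbb EK(s).
$$

So $\sum_sz^{-s}m(s)$ is finite and continuous on $(\gamma,\infty)$. It tends to infinity as $z\downarrow\gamma$, and to zero as $z\to\infty$. Hence it equals one at some $\lambda>\gamma$.

Choose $\gamma<\theta_0<\theta<\lambda$. We have $\mathbb EK(s)\le C\theta_0^s$ and $K(s)\le q(1+q)^s$. Thus $\mathbb EK(s)^\nu\le C\theta^s$ when $\nu>1$ is close enough to one. ∎

*Proof of Theorem 3.* The remaining argument is a discrete version of Nerman's (1981), which we give in full.

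Condition on the history up to the finite time at which the root becomes a hub, and restart the clock there. Constants may now depend on this history. The *initial core* consists of the existing sites and their descendants through births that are not fresh. Each existing piece can be reached from $x_0$ by replaying its history. So the initial core has expected size $O(\theta^t)$, and the number $\xi_0(t)$ of its fresh batches at time $t$ has expectation $O(\theta^t)$.

Let $B_t$ count all fresh batches born at time $t$. Then $B_t=\sum_{u<t}B_um(t-u)+e_t$, where

$$
e_t=\xi_0(t)+\sum_{u<t}\ \sum_{i\text{ born at }u}\big(\xi_i(t-u)-m(t-u)\big).
$$

Thus $B_t=\sum_{u\le t}e_u\rho(t-u)$, where $\rho$ is the renewal sequence of $m$. The distribution $\lambda^{-s}m(s)$ is aperiodic and has finite mean. By the renewal theorem, $\lambda^{-t}\rho(t)\to\rho_\infty>0$. Since $\mathbb Ee_t=\mathbb E\xi_0(t)$, we get $\mathbb EB_t\le C\lambda^t$.

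We use the inequality of von Bahr and Esseen (1965): independent centered variables satisfy $\mathbb E|\sum X_i|^\nu\le2\sum\mathbb E|X_i|^\nu$ for $1\le\nu\le2$. Let $\chi(s)$ be a function of the subtree of a fresh batch, with $\|\chi(s)\|_\nu\le C(1+s)^r\theta^s$. Conditioning on $\mathcal H_u$ for each $u$ gives

$$
\mathbb E\Big|\sum_{u\le t}\ \sum_{i\text{ born at }u}\big(\chi_i(t-u)-\mathbb E\chi(t-u)\big)\Big|
\le C\sum_{u\le t}\lambda^{u/\nu}(1+t)^r\theta^{t-u}\le C\lambda_1^t \tag{6}
$$

for some $\lambda_1<\lambda$.

Taking $\chi=\xi$ shows that $\sum_u\lambda^{-u}\mathbb E|e_u|<\infty$. Hence

$$
\lambda^{-t}B_t\to W:=\rho_\infty\sum_u\lambda^{-u}e_u
$$

almost surely and in $L^1$. The same argument for the subtree of one fresh batch gives a nonnegative limit $W'$ with $\mathbb EW'>0$. The root produces infinitely many fresh batches, which carry independent copies of $W'$. Therefore $W>0$ almost surely.

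Now let $\psi$ be a bounded function of $r$-views, with $r\ge1$. Let $\chi_i(s)$ be the sum of $\psi$, at age $s$ of core $i$, over the sites whose $r$-th ancestor lies in that core. This is a function of the subtree of batch $i$, and $|\chi(s)|\le\|\psi\|_\infty(qs)^rK(s)$. The sites that are not counted in this way number $O(t^r\theta^t)$ in expectation. By (6) and the Borel–Cantelli lemma,

$$
\lambda^{-t}N_t\psi_t\to W\sum_s\lambda^{-s}\mathbb E\chi(s)\quad\text{almost surely}.
$$

We divide by the same limit for $\psi\equiv1$, which is positive. The factor $W$ cancels, and the resulting constant does not depend on the initial history. ∎

## Appendix C. Proof for Asymptotic Normality

*Proof of Proposition 2.* Put $s=T-t_0$ and condition on $\mathcal H_{t_0}$. The *family* of a site $\sigma$ of $\mathcal G_{t_0}$ consists of $\sigma$ and the subtrees of its batches born after $t_0$. Let $\omega_\sigma$ collect the future uniform variables of all potential members of this family. The collections $\omega_\sigma$ are independent.

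Two adjacent sites either belong to the same family or are adjacent in $\mathcal G_{t_0}$. So the next step of a family depends only on its own uniform variables and on the histories of the families within distance $k$.

By induction, the contribution $X_\sigma$ of a family to $D_1$ is a function of the $\omega_\tau$ with $\tau$ within distance $ks$ of $\sigma$. Contributions at distance greater than $2ks$ are therefore independent. Moreover, $0\le X_\sigma\le s(1+q)^s$. For $1\le 2ks\le T$, the bound (1) gives

$$
\operatorname{Var}(D_1\mid\mathcal H_{t_0})\le N_{t_0}\,(2ks+1)\Big(\frac{eqT}{2ks}\Big)^{2ks}s^2(1+q)^{2s}\le CN_{t_0}e^{\delta(\kappa)T},
$$

where $\delta(\kappa)\to0$ as $\kappa\to0$. We divide by $N_{t_0}^2$ and use (2). The expectation is at most $Ce^{\delta(\kappa)T}(1-a/2)^{T/2}$, which decays exponentially for small $\kappa$. ∎

**Lemma 6 (Exposure).** *If $F$ is generic, there are $h\ge1$ and $c>0$ such that*

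$$
\mathbb E\big[\#\{\sigma:F_{t+h}(\sigma)=F\}\ \big|\ \mathcal H_t\big]\ge cN_t\quad\text{for all }t.
$$

*Proof.* Take a finite history in which a site of depth greater than $k$ has feature $F$. Its view lies in the subtree of the batch that contains its $k$-th ancestor. Suppose that this batch is then $h-1$ steps old.

Any site of $\mathcal G_t$ can give birth at time $t+1$, and the new batch can then replay the history of that batch. This prescribes a bounded number of trials, and each prescribed outcome has conditional probability at least $a$. Different sites of $\mathcal G_t$ produce different sites with feature $F$. ∎

*Proof of Theorem 4.* Write $g=g(F)$ and $v=g(1-g)$, and let $Z=(H-gD)/\sqrt{vD}$. Call a random variable *negligible* if its absolute value is at most $Ce^{-cT}$ outside an event of probability at most $Ce^{-cT}$. We may assume that $T$ is large.

*Step 1: the sample size.* Take $t_0$ from Proposition 2 and put $s=T-t_0$. Split $D=D_0+D_1$ according to whether $t<t_0$ or $t\ge t_0$. Let $n=\lceil\mathbb E[D_1\mid\mathcal H_{t_0}]\rceil$. The window contains the time $T-1$, so Lemma 6 and (2) give

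$$
n\ge c(1+a)^sN_{t_0}. \tag{7}
$$

By Proposition 2, $D_1/n-1$ is negligible. Since $D_0\le TN_{t_0}$, we also have $D_0/n\le CT(1+a)^{-s}$. Hence $D/n-1$ is negligible.

*Step 2: independent outcomes.* The feature of a site is known before its trial. We may therefore realize the counted trials, listed chronologically, as successive terms of independent Bernoulli$(g)$ sequences. We use one sequence before $t_0$ and another from $t_0$ onwards. Let $S^0_j$ and $S_j$ be their centered partial sums. Then

$$
H-gD=S^0_{D_0}+S_{D_1},
$$

and the sequence $(S_j)$ is independent of $\mathcal H_{t_0}$.

Both indices are at most $T(1+q)^T$. Hoeffding's inequality and a union bound over the possible indices give

$$
\mathbb E\big[(S^0_{D_0})^2/D_0\big]+\mathbb E\big[S_{D_1}^2/D_1\big]\le CT .
$$

Consequently $\mathbb EZ^2\le CT$, and $S^0_{D_0}/\sqrt n$ is negligible.

*Step 3: replacing the random index.* For $\zeta>0$, Doob's inequality gives

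$$
\mathbb E\Big[\max_{|j-n|\le\zeta n}(S_j-S_n)^2\ \Big|\ \mathcal H_{t_0}\Big]\le C\zeta n .
$$

By Step 1, we can take $\zeta$ exponentially small. So $(S_{D_1}-S_n)/\sqrt n$ is negligible.

Put $Z^*=S_n/\sqrt{vn}$, which has variance one. The preceding estimates show that $Z-Z^*$ is negligible. Its second moment is at most $CT$, so the Cauchy–Schwarz inequality gives $\mathbb E|Z-Z^*|\le Ce^{-cT}$.

Given $\mathcal H_{t_0}$, the variable $Z^*$ is a standardized binomial with $n$ trials. By the mean central limit theorem (Esseen, 1958), its Wasserstein distance from $\mathcal N(0,1)$ is at most $C/\sqrt{vn}$. Together with (7), this proves the Wasserstein bound.

*Step 4: consistency and smoothing.* By Step 1 and the bound $\mathbb EZ^2\le CT$, the error $\hat g_T-g=Z\sqrt{v/D}$ is negligible. The Borel–Cantelli lemma gives almost sure consistency. Finally,

$$
\sqrt D\,|\tilde g_T-\hat g_T|\le\beta D'/\sqrt D ,
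$$

and Slutsky's lemma gives the last assertion. ∎

## References

- Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48.
- Antunović, T., Mossel, E. and Rácz, M. Z. (2016). Coexistence in preferential attachment networks. *Combin. Probab. Comput.* 25.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Bhamidi, S., van der Hofstad, R., den Hollander, F. and Ray, R. (2026). Network evolution with self-reinforcement. arXiv:2605.21459.
- Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekn. Högsk. Handl.* 121.
- Fountoulakis, N., Iyer, T., Mailler, C. and Sulzbach, H. (2022). Dynamical models for random simplicial complexes. *Ann. Appl. Probab.* 32.
- Gács, P. (2001). Reliable cellular automata with self-organization. *J. Stat. Phys.* 103.
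- Gao, F., van der Vaart, A., Castro, R. and van der Hofstad, R. (2017). Consistent estimation in general sublinear preferential attachment trees. *Electron. J. Stat.* 11.
- Glynn, P. W. and Whitt, W. (1991). Departures from many queues in series. *Ann. Appl. Probab.* 1.
- Kaul, M. and Imaizumi, M. (2021). Understanding higher-order structures in evolving graphs: a simplicial complex based kernel estimation approach. arXiv:2102.03609.
- Krapivsky, P. L. and Lucas, M. (2026). Random recursive simplicial complexes. arXiv:2608.26547.
- Krug, J. (1991). Boundary-induced phase transitions in driven diffusive systems. *Phys. Rev. Lett.* 67.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Melfi, V. F. and Page, C. (2000). Estimation after adaptive allocation. *J. Statist. Plann. Inference* 87.
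- Nerman, O. (1981). On the convergence of supercritical general (C-M-J) branching processes. *Z. Wahrsch. Verw. Gebiete* 57.
- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.
- Oliveira, R. and Spencer, J. (2005). Connectivity transitions in networks with super-linear preferential attachment. *Internet Math.* 2.
- Rudas, A., Tóth, B. and Valkó, B. (2007). Random trees and general branching processes. *Random Structures Algorithms* 31.
- Sarkar, P., Chakrabarti, D. and Jordan, M. (2014). Nonparametric link prediction in large scale dynamic networks. *Electron. J. Stat.* 8.
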